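# How Often Is a Nearest Neighbor Graph Regular? Distribution-free Bounds for Sequential Change-point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized and max-type stopping rules for sequential change-point detection use the directed $k$-nearest neighbor graph on the latest $L$ observations. They cannot be evaluated when every in-degree equals $k$. We study how likely this is. For i.i.d. observations, any symmetric dissimilarity without ties, and $L\ge Ck$, the probability is at most $(k+1)^{-cL/k}$, where $c$ and $C$ are absolute constants. When $k+1$ divides $L$, it can be as large as $(k+1)^{-2L/k}$. For each $\varepsilon\in(0,1/4)$, the same upper bound, with constants depending on $\varepsilon$, holds for the event that the graph has at most $ck^{1/4-\varepsilon}L$ unreciprocated edges. The exponent $1/4$ is optimal as $k\to\infty$ with $L\ge k^{3/2}$. No assumption on the dimension or on the in-degrees is needed.

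## I. Introduction

Graph-based methods monitor a stream of observations through their similarities alone. This makes them attractive for images, networks and long vectors, for which no model may be available. It also calls for guarantees that hold for every distribution and every way of measuring similarity.

The setting is as follows. Independent observations $\mathbf Y_1,\mathbf Y_2,\dots$ arrive one at a time. Each of the $L$ most recent observations points to its $k$ nearest neighbors ($k$-NN) in that window. Let $d_i$ be the in-degree of the $i$th one. From this graph, Chu and Chen [1] form two standardized edge counts $W$ and $D$. Their stopping rules $T_S$ and $T_M$ are based on $S=W^2+D^2$ and $M=\max(W,|D|)$.

The variance used to standardize $D$ is a multiple of $\sum_i(d_i-k)^2$. Theorem 1 of [1] states that, for $L\ge5$, the vanishing of this sum is the only obstruction to defining $S$. We call such a window *degenerate*. These windows are described in [1] as very rare, but no bound is given. Our aim is to find how rare they are in the worst case.

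### A. Related Works

The sequential $k$-NN framework is due to Chen [2], and the generalized edge-count statistic to Chen and Friedman [3]. Zhu and Chen [4] assume a positive degree variance in their limit theorem for a modified $k$-NN graph. Chen [5] studies the local power of the two components of the statistic on the 1-NN graph.

Degeneracy turns out to be a question about mutual neighbors. For fixed $k$ and Euclidean data with a density, the limiting frequencies of mutual neighbors were obtained by Schilling [6] and Henze [7]. The closest results we know are those of Bahadır and Ceyhan. They give the exact distribution of the number of mutual pairs for $k=1$ and uniform data on an interval [8], and limit theorems for fixed $k$ in Euclidean space [9]. We know of no bound on the probability of degeneracy that is uniform over distributions and dissimilarities.

The event is not always negligible. Suppose the data come from $m$ equally likely, well separated clusters and $L=m(k+1)$. The window is degenerate whenever each cluster receives $k+1$ points. Table I gives this multinomial probability for $L=30$, one of the window lengths in the taxi analysis of [1]. For $k=5$, at least one window in 700 is degenerate on average.

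**Table I.** Lower bounds on the probability of a degenerate window, $L=30$.

| $k$ | 1 | 2 | 5 | 9 | 14 |
|---|---|---|---|---|---|
| Clusters | 15 | 10 | 5 | 3 | 2 |
| Probability | $4.2\times10^{-8}$ | $4.3\times10^{-6}$ | $1.47\times10^{-3}$ | $0.026$ | $0.14$ |

### B. Our contributions

For symmetric dissimilarities without ties, we obtain the following.

- For i.i.d. data and $L\ge Ck$, no geometry makes degeneracy more likely than clusters do, up to a constant factor in the exponent (Theorems 1 and 2).
- The least possible expected number of unreciprocated edges per node is $k^{1/4+o(1)}$, as $k\to\infty$ with $L\ge k^{3/2}$ (Theorem 3). Ranks near $k$ fluctuate by about $\sqrt k$, so one might have guessed $\sqrt k$.
- If $k=o(L)$, then with probability tending to one no window is degenerate over any polynomial horizon, whether or not a change occurs. This can fail when $k$ is proportional to $L$ (Theorem 4).

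The proofs use Finner's inequality [10] in the manner of [11], the sampling argument of Clarkson and Shor [12], and a combinatorial bound (Lemma 2) that we have not found elsewhere. That bound follows tokens along increasing walks, a device familiar from Friedgut's proof of the Graham–Kleitman theorem [13].

Section II reformulates degeneracy. Section III states the main results, and Section IV applies them to the stopping rules. The proofs are in the supplement that follows the conclusion.

## II. Degenerate Windows

### A. Notation

Observations have distribution $F$ on a standard Borel space, and $\rho$ is a measurable dissimilarity. The triangle inequality is not required.

**Condition 1.** The function $\rho$ is symmetric. In an i.i.d. sample from $F$, different unordered pairs of observations almost surely have different values of $\rho$.

Only the order of these values is used. Discrete data are therefore covered if one attaches independent uniform marks $U_i$ and breaks ties by $|U_i-U_j|$.

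For a finite set $X$ and any points $x\ne y$, define
$$B(x,y)=\{z\ne x:\rho(x,z)<\rho(x,y)\},\qquad r_X(x,y)=1+|X\cap B(x,y)|.$$
Thus $r_X(x,y)$ is the rank of $y$ as seen from $x$. In a sample $X$, let $N(x)$ be the set of the $k$ nearest neighbors of $x$. Let $N^*(x)=\{y\in N(x):x\in N(y)\}$ be the set of its mutual neighbors.

An edge is *one-way* if its reverse is absent. We write $J$ for the number of one-way edges. The mutual neighbor parameter of [1], [2] is
$$p_{k,L}=k-\mathsf E(J)/L .$$
It enters both the variance of the weighted edge count and the formulas for the average run length.

### B. Degeneracy and one-way edges

**Lemma 1.** *Under Condition 1, a window is degenerate if and only if $J=0$.*

The proof extends the familiar fact that 1-NN graphs have no cycles longer than two [14]. Symmetry is essential. With clockwise distance on a circle, every window is degenerate and yet $J>0$ for $L>k+1$.

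### C. Limitations of an argument based on the variance

One might try to show that $\sum_i(d_i-k)^2$ is typically of order $L$. This is false. Suppose the observations are positive numbers, each more than twice the next smaller one. This has probability tending to one for $\mathbf Y=e^{aU}$ with $U$ uniform and $a\to\infty$. The smallest $k+1$ points form a complete graph, and every other point points to the $k$ points just below it. For $L\ge2k+1$,
$$\sum_i(d_i-k)^2=k(k+1)(2k+1)/3,$$
which does not grow with $L$. We therefore work with $J$.

## III. The Probability of Degeneracy

### A. Upper bound

**Theorem 1.** *For each $\varepsilon\in(0,1/4)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. For all $k\ge1$, all $L\ge Ck$, and every i.i.d. sample of size $L$ satisfying Condition 1,*
$$\mathsf P\big(J\le c\,k^{1/4-\varepsilon}L\big)\le(k+1)^{-cL/k}.$$
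*In particular, with absolute constants $c$ and $C$, the window is degenerate with probability at most $(k+1)^{-cL/k}$.*

We first describe the idea. A ball fixed in advance is unlikely to contain exactly $k$ points. The ball that defines $N(x)$ is chosen to do so, however, and yields no constraint by itself. We hide a random part of the sample and show that, when $J$ is small, the visible part forces some hidden counts into narrow ranges.

Call a pair *aligned* if each member has rank close to $k$ as seen from the other. There are three cases.

1. If $x$ has few aligned partners, the visible points nearly determine which of them are its neighbors.
2. If the two balls of an aligned pair nearly coincide, the pair belongs to a short list that can be read from the visible points.
3. If the two balls differ substantially, their counts must nearly agree by accident.

The second case rests on a deterministic bound. Let
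$$\Delta_X(x,y)=|X\cap(B(x,y)\,\triangle\,B(y,x))|.$$

**Lemma 2.** *Let $X$ be a finite set on whose pairs a symmetric $\rho$ takes distinct values. Let $K\ge1$ be an integer and $\Delta\ge1$. At most $2\Delta|X|\log_2(K+1)$ unordered pairs have both ranks at most $K$ and $\Delta_X(x,y)\le\Delta$.*

The list is short enough when $\Delta\ll\sqrt k$. Agreement of two counts to within $g$ is unlikely when $g\ll\sqrt\Delta$. Together these give the exponent $1/4$.

### B. Sharpness of the probability

**Theorem 2.** *Let $L=m(k+1)$ and $\omega=L!\big/\big(((k+1)!)^m m^L\big)$.*

*(a) There is a distribution on $\mathbb R$ satisfying Condition 1 for which $\mathsf P(J=0)\ge\omega\ge(k+1)^{-2L/k}$.*

*(b) For every i.i.d. sample satisfying Condition 1, the $k$-NN graph is a disjoint union of complete graphs with probability at most $\omega m^m/m!\le e^m\omega$. If $k=1$, or if $\rho$ is the usual distance on $\mathbb R$, this bounds $\mathsf P(J=0)$.*

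Hence, when $k+1$ divides $L$ and $L\ge Ck$, the worst-case probability of degeneracy is $(k+1)^{-\Theta(L/k)}$. On the real line, Stirling's formula sharpens this to $k^{-(1/2+o(1))L/k}$ as $k,m\to\infty$. Some arithmetic restriction is unavoidable, since $J=0$ is impossible when $kL$ is odd.

### C. Sharpness of the exponent $1/4$

**Theorem 3.** *For all sufficiently large $k$ and all $L\ge k^{3/2}$, there is a distribution in the Euclidean plane satisfying Condition 1 with $k-p_{k,L}\le C(k\log k)^{1/4}$, where $C$ is absolute. Consequently, as $k\to\infty$ with $L\ge k^{3/2}$,*
$$\inf_{F,\rho}\,(k-p_{k,L})=k^{1/4+o(1)},$$
*where the infimum is over all $(F,\rho)$ satisfying Condition 1.*

In the example, each cluster is slightly larger than a neighborhood. A node then omits only about $\sqrt{k\log k}$ members of its cluster, and one-way edges arise from fluctuations in this much smaller number.

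## IV. Consequences for the Stopping Rules

**Theorem 4.** *Let the observations be independent, with distribution $F_0$ before a time $\tau\le\infty$ and $F_1$ from then on. Suppose $(F_0+F_1)/2$ satisfies Condition 1. There are absolute constants $c,C>0$ such that, for $L\ge Ck$, any $n$ given windows include a degenerate one with probability at most $n(k+1)^{-cL/k}$. If $k=o(L)$, this bound tends to zero whenever $n$ is polynomial in $L$.*

*If instead $L=m(k+1)$ with $m$ fixed, there is an i.i.d. stream on $\mathbb R$ whose first degenerate window occurs at expected time $O(L^{(m+1)/2})$.*

The base $k+1$ matters here. A bound of the form $e^{-cL/k}$ would give the polynomial conclusion only for $k=o(L/\log L)$.

## V. Conclusion

For windows with $L\ge Ck$ and symmetric dissimilarities without ties, the exception in Theorem 1 of [1] is rare under every distribution. Separated clusters are the worst case, up to a constant in the exponent. Our constants are far too weak for numerical use, and Theorem 1 does not cover $L<Ck$. We expect the leading constant $1/2$ found on the line to hold for all dissimilarities, but we have not proved this.

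## Supplement: Proofs

### A. Proof of Lemma 1

If $J=0$, every in-degree is $k$. Conversely, suppose every in-degree is $k$. Then equally many one-way edges enter and leave each node, so if $J>0$ they contain a directed cycle.

Let $\ell(x)$ be the dissimilarity between $x$ and its $k$th neighbor. A one-way edge $x\to y$ gives $\ell(y)<\rho(x,y)\le\ell(x)$. This cannot hold around a cycle. ∎

### B. Proof of Lemma 2

Let $\Gamma$ be the set of pairs with both ranks at most $K$ and $\Delta_X=0$. We first prove
$$|\Gamma|\le\tfrac12|X|\log_2(K+1).\tag{1}$$

An *increasing walk* is a walk in $\Gamma$, possibly of length zero, along which $\rho$ strictly increases. View it as a token that crosses each of its pairs $\{x,y\}$ at time $\rho(x,y)$.

Take two different increasing walks with the same start. We claim that at every time $t$ from their first separation onward, the tokens occupy different nodes whose dissimilarity is at most $t$.

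This holds at the separation, when one token crosses a pair and the other stays. Suppose that at a later time $t$ one token moves from $x$ to $y$, while the other is at $z$. By induction, $z\ne x$ and $\rho(x,z)<t$. Thus $z\ne y$, and the second token does not move at time $t$. Also $z\in X\cap B(x,y)=X\cap B(y,x)$, so $\rho(y,z)<t$. The claim follows.

Different increasing walks ending at a node $b$ therefore have different starts. Now compare a nontrivial walk from $a$ to $b$ with the token that stays at $a$. The claim shows that $\rho(a,b)$ is at most the value of the last step. Hence $a$ is one of the $K$ nearest neighbors of $b$. So the number $n_b$ of increasing walks ending at $b$ is at most $K+1$.

Insert the pairs of $\Gamma$ in increasing order, starting from $n_b=1$ for all $b$. Inserting $\{x,y\}$ replaces both $n_x$ and $n_y$ by $n_x+n_y$. This multiplies $\prod_b n_b$ by at least 4. Thus $4^{|\Gamma|}\le(K+1)^{|X|}$, which is (1).

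For general $\Delta$, keep each point independently with probability $s=1/(2\Delta)$. Ranks cannot increase. A pair counted in the lemma survives, with no surviving point in its symmetric difference, with probability at least $s^2(1-s\Delta)=s^2/2$. Apply (1) to the retained set and take expectations. ∎

### C. Hiding part of the sample

In Parts C–E, $X$ is a Poisson process with intensity $LF$. Given $|X|=L$, it is an i.i.d. sample, and $\mathsf P(|X|=L)\ge1/(e\sqrt L)$. The notation $N$, $N^*$ and $J$ refers to $X$.

Hide each point independently with probability $q$. The hidden set $H$ and the visible set $V$ are independent Poisson processes. For $x\in V$, put
$$Q_x=\{z:r_V(z,x)\le k\}.$$
These sets are determined by $V$. Outside an $F$-null set, each point lies in at most $k$ of them. Moreover, $N^*(x)\subset Q_x$.

We use two elementary facts.

**(P)** A Poisson variable of any mean equals $n\ge1$ with probability at most $n^ne^{-n}/n!\le n^{-1/2}$.

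**(M)** A variable in $[0,n]$ with mean at least $2\alpha n$ is at least $\alpha n$ with probability at least $\alpha$.

**Lemma 3.** *For each $x\in V$, let $A_x$ be an event determined by $V$ and $H\cap Q_x$. Let $Z$ be the number of these events that occur, and let $\mu=\mathsf E(Z\mid V)$. For $\lambda>0$,*
$$\mathsf E(\lambda^{Z/k}\mid V)\le\exp\{(\lambda-1)\mu/k\}.\tag{2}$$
*Suppose also that $\mu\le\theta|V|$, where $0<\theta\le\alpha$. Let $\mathcal A$ be an event determined by $X$ on which $|X|=L$ and $\mathsf E(Z\mid X)\ge2\alpha L$. Then*
$$\mathsf P(\mathcal A)\le\alpha^{-1}(e\theta/\alpha)^{\alpha L/k}.\tag{3}$$

*Proof.* Finner's inequality [10] states the following. If $\xi_i\ge0$ are functions of independent variables, and each variable enters at most $k$ of the functions, then $\mathsf E\prod\xi_i^{1/k}\le\prod(\mathsf E\xi_i)^{1/k}$.

Given $V$, take as variables the restrictions of $H$ to the cells of the partition generated by the $Q_x$. Take $\xi_x=\lambda^{\mathrm I(A_x)}$. This gives (2).

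By (M), the event $\{|V|\le L,\ Z\ge\alpha L\}$ has probability at least $\alpha\mathsf P(\mathcal A)$. By (2) with $\lambda=\alpha/\theta$ and Markov's inequality, it has probability at most $(e\theta/\alpha)^{\alpha L/k}$. ∎

### D. Proof of Theorem 1 for large $k$

Throughout this part, $L\ge2560k$ and $k\ge k_0(\varepsilon)$ is sufficiently large. The absolute constant $C_1$ may change from line to line. Set
$$u=k^{\varepsilon/4},\qquad h=k^{1/4-\varepsilon},\qquad g=hu,\qquad \Delta=g^2u^4=\sqrt k/u^2 .$$

A node is *clean* if at most $h$ one-way edges enter or leave it. Nodes $x,y$ are *aligned* if
$$|r_X(x,y)-k|\le g\quad\text{and}\quad|r_X(y,x)-k|\le g.$$
For a clean $x$ aligned with $y$, the definitions give
$$|(X\cap B(x,y))\setminus N^*(x)|\le g+h\le2g.\tag{4}$$

Every clean node has at least one of the following types.

- *Type 1:* it has fewer than $2h$ aligned partners.
- *Type 2:* it has at least $h$ aligned partners $y$ with $\Delta_X(x,y)\le\Delta$.
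- *Type 3:* it has at least $h$ aligned partners $y$ with $\Delta_X(x,y)>\Delta$.

Let $\mathcal A_i$ be the event that $|X|=L$ and at least $L/4$ nodes have type $i$. If $|X|=L$ and $J\le hL/8$, at least $3L/4$ nodes are clean, so some $\mathcal A_i$ occurs. We bound the three probabilities separately.

#### 1) Few aligned partners

Put $j=(g/\log k)^2$, $q=j/k$ and $\kappa=k-j+g/2$. Then $qg\to0$ and $g/j\to0$. For $x\in V$, define from $V$ alone
$$n_x=\#\{y\in V\setminus\{x\}:r_V(x,y)\le\kappa,\ r_V(y,x)\le\kappa\},$$
$$B_x=\{z\in Q_x:r_V(x,z)\le\kappa\}.$$
Let $A_x$ be the event that
$$|H\cap B_x|\ge j/2\quad\text{and}\quad\big|\,n_x+|H\cap B_x|-k\,\big|\le3h.$$
By (P),
$$\mathsf P(A_x\mid V)\le(6h+1)\sqrt{2/j}\le C_1(\log k)/u.$$

Now fix $X\in\mathcal A_1$. Call a node *typical* if the numbers of hidden points among its first $k$ neighbors, and among its first $\lfloor k+g\rfloor$ neighbors, are both within $g/4$ of $j$. Both counts are binomial with means in $[j,j+1]$. Since $g=\sqrt j\log k$ and $\sqrt j/\log k\to\infty$, Bernstein's inequality shows that a node is atypical with probability at most $k^{-2}$. For a typical $y$ and any other $z\in X$,
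$$r_X(y,z)\le k\ \Rightarrow\ r_V(y,z)\le\kappa,\qquad r_X(y,z)>k+g\ \Rightarrow\ r_V(y,z)>\kappa.\tag{5}$$

Let $x$ have type 1. With probability $1-o(1)$, all of the following hold:

- $x$ is visible;
- $x$ and its first $\lfloor k+g\rfloor$ neighbors are typical;
- no neighbor of $x$ with rank in $(k,k+g]$ is hidden.

On this event, (5) shows that $n_x$ counts all of $N^*(x)\cap V$. Any other point that it counts has both ranks at most $k+g$. Such a point is either aligned with $x$ or joined to $x$ by a one-way edge, so there are at most $3h$ of them. Again by (5),
$$H\cap N^*(x)\subset H\cap B_x\subset H\cap N(x).$$
Hence $k-h\le n_x+|H\cap B_x|\le k+3h$. Also $|H\cap B_x|\ge j-g/4-h\ge j/2$. So $A_x$ occurs.

It follows that $\mathsf E(Z\mid X)\ge L/8$, and (3) gives
$$\mathsf P(\mathcal A_1)\le16\,(C_1u^{-1}\log k)^{L/(16k)}.\tag{6}$$

#### 2) Aligned pairs with similar balls

Take $q=1/2$. For $x\in V$, let $\Gamma_x$ consist of the $y\in V\setminus\{x\}$ for which both ranks in $V$ are at most $2k$ and $\Delta_V(x,y)\le\Delta$. By Lemma 2,
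$$\sum_x|\Gamma_x|\le4\Delta|V|\log_2(2k+1).$$

Put $n_{xy}=|H\cap Q_x\cap B(x,y)|$. Say that $y\in\Gamma_x$ *passes* if
$$n_{xy}\ge k/4\quad\text{and}\quad|r_V(x,y)+n_{xy}-k|\le3g.$$
By (P), this has probability at most $C_1g/\sqrt k$ given $V$. Let $A_x$ be the event that at least $h/8$ members of $\Gamma_x$ pass. Markov's inequality gives
$$\sum_x\mathsf P(A_x\mid V)\le C_1\frac{g\Delta\log k}{h\sqrt k}\,|V|=C_1\frac{\log k}{u}\,|V|.$$

Fix $X\in\mathcal A_2$, a node $x$ of type 2, and $\lceil h\rceil$ partners as in the definition of that type. Condition on $x$ being visible. Each partner $y$ is visible with probability $1/2$, and then belongs to $\Gamma_x$. By (4) and $N^*(x)\subset Q_x$,
$$r_X(x,y)-2g\le r_V(x,y)+n_{xy}\le r_X(x,y).$$
Also $|N^*(x)\cap B(x,y)|\ge k/2$ by (4). At least half of these points are hidden with probability at least $1/2$, independently of whether $y$ is visible.

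Thus each partner passes with probability at least $1/4$. By (M), $A_x$ has conditional probability at least $1/8$. Hence $\mathsf E(Z\mid X)\ge L/64$, and (3) gives
$$\mathsf P(\mathcal A_2)\le128\,(C_1u^{-1}\log k)^{L/(128k)}.\tag{7}$$

#### 3) Aligned pairs with different balls

Take $q=1/2$ and $m=\lfloor L/(2560k)\rfloor$. For an ordered pair $e=(x,y)$, write $x_e=x$ and
$$U_e=B(x,y)\cup B(y,x),\qquad G_e=B(x,y)\setminus B(y,x).$$
A *chain* is a sequence $e_1,\dots,e_i$ of aligned ordered pairs of visible points such that, for every $l\le i$, the region
$$G_{e_l}\setminus(U_{e_1}\cup\dots\cup U_{e_{l-1}})$$
contains at least $\Delta/16$ hidden points. Let $Z_i$ count the chains of length $i$, with $Z_0=1$.

*There are few chains on average.* Condition on $V$, and fix $e_1,\dots,e_{i-1}$ and $e=(x,y)$. Let $G$ be the part of $G_e$ outside the earlier sets $U_{e_l}$.

The hidden points outside $G$ determine whether $e_1,\dots,e_{i-1}$ is a chain. They also determine $r_X(y,x)$. Given those points, $r_X(x,y)$ is a constant plus the Poisson variable $|H\cap G|$. By (P), the conditional probability that $e$ extends the chain is at most
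$$4(2g+1)\Delta^{-1/2}\,\mathrm I\big(|r_X(y,x)-k|\le g\big).$$
The indicator equals one for at most $(2g+1)|V|$ pairs $e$. Summing over $e$ and using induction on $i$, we obtain
$$\mathsf E(Z_m\mid V)\le\big(C_1g^2\Delta^{-1/2}|V|\big)^m.\tag{8}$$

*There are many chains on $\mathcal A_3$.* Fix $X\in\mathcal A_3$. For each node $x$ of type 3, choose $\lceil h\rceil$ partners $y$ as in the definition of that type. Let $\mathcal E$ be the resulting set of pairs $(x,y)$, so that $|\mathcal E|\ge hL/4$. For $e\in\mathcal E$, define
$$G_e^*=G_e\cap N^*(x_e),\qquad w_e=|G_e^*|,\qquad I_e=(X\cap U_e)\setminus N^*(x_e).$$
The two halves of the symmetric difference contain more than $\Delta$ sample points in total. By alignment, their counts differ by at most $2g$. With (4), this gives
$$w_e\ge\Delta/2-3g\ge\Delta/4,\qquad|I_e|\le w_e+6g\le2w_e .$$

Let $e,f$ be independent and uniform on $\mathcal E$. Then $x_e$ and $x_f$ are uniform on a set of at least $L/4$ nodes. A given sample point is a mutual neighbor of at most $k$ nodes, so it lies in $N^*(x_e)$ with probability at most $4k/L$. The same holds for $x_f$. Therefore
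$$\mathsf E\left[\frac{|G_e^*\cap U_f|}{w_e}\,\mathrm I(w_f\le2w_e)\right]\le\mathsf E\frac{|G_e^*\cap N^*(x_f)|}{w_e}+\mathsf E\frac{2|N^*(x_e)\cap I_f|}{w_f}\le\frac{20k}{L}.\tag{9}$$

Draw $e_1,\dots,e_{32m}$ independently and uniformly from $\mathcal E$, independently of the hiding. A point of $G_{e_i}^*$ is *free* if it lies in no $U_{e_l}$ with $l\ne i$ and $w_{e_l}\le2w_{e_i}$. By (9), the expected fraction of $G_{e_i}^*$ that is not free is at most $32m\cdot20k/L\le1/4$. So at least $\Delta/8$ of its points are free with probability at least $1/2$.

Call $i$ *good* if both ends of $e_i$ are visible and at least $\Delta/16$ of its free points are hidden. The free points differ from the two ends, so this has probability at least $\frac12\cdot\frac14\cdot\frac12=\frac1{16}$. By (M), at least $m$ indices are good with probability at least $1/32$.

Assign to $e$ the class $\lfloor\log_2w_e\rfloor$. There are at most $2\log_2k$ classes. Sort any $m$ good pairs by increasing class, keeping their original order within each class. Each pair that precedes $e$ then has weight less than $2w_e$, so the sorted sequence is a chain.

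There are at most $2^{32m}$ choices of $m$ indices. An $m$-tuple of pairs is determined by its sorted version and its sequence of classes. A union bound gives
$$\frac1{32}\le2^{32m}\,(2\log_2k)^m\,|\mathcal E|^{-m}\,\mathsf E(Z_m\mid X).$$
On $\mathcal A_3$ we have $|V|\le L$. Comparing the last display with (8), and using $g^2/(h\sqrt\Delta)=1/u$, we obtain
$$\mathsf P(\mathcal A_3)\le32\,(C_1u^{-1}\log k)^m.\tag{10}$$

For large $k$, we have $C_1u^{-1}\log k\le k^{-\varepsilon/8}$. Also $m\ge L/(5120k)$. Thus (6), (7) and (10) give, for some $c_1=c_1(\varepsilon)>0$,
$$\mathsf P(|X|=L,\ J\le hL/8)\le176\,(k+1)^{-c_1L/k}.\tag{11}$$

### E. Proof of Theorem 1 for bounded $k$, and completion

Fix $k$, let $L>2k$, and take $q=1/2$. Put
$$\phi=2^{-2k-2},\qquad\theta=\tfrac14\phi e^{-2k/\phi},\qquad\delta=\theta/(4k).$$
We show that
$$\mathsf P(|X|=L,\ J\le\delta L)\le(4/\phi)\,e^{-\theta L/(8k)}.\tag{12}$$

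Fix $X$ in the event on the left. A node is *perfect* if no one-way edge touches it. At most $2\delta L$ nodes are imperfect. Two nodes are *twins* if they have the same neighbor set.

Perfect nodes with a common neighbor $v$ all lie in $N(v)$, so each twin class has at most $k$ perfect members. Consequently, at least $L-2(k+1)\delta L\ge L/2$ nodes belong to twin classes that are entirely perfect.

Let $x$ be such a node and let $\mathcal C$ be its class, so that $|\mathcal C|\le k$. Let $y$ be the node nearest to $x$ outside $\mathcal C\cup N(x)$, and choose $v\in N(x)\setminus N(y)$. The set $N(y)$ misses $\mathcal C$, since otherwise perfection would give $y\in N(x)$.

With probability at least $\phi$, the points of $\{x,y\}\cup N(y)$ are visible and those of the disjoint set $\{v\}\cup(\mathcal C\setminus\{x\})$ are hidden. In that case
$$r_V(x,y)\le k<r_V(y,x).$$
Call a visible node *flagged* if a one-way edge leaves it in the $k$-NN graph of $V$. The expected number of flagged nodes is at least $\phi L/2$. By (M), at least $\phi L/4$ nodes are flagged with probability at least $\phi/4$.

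For flagged $x$, let $A_x=\{H\cap Q_x=\emptyset\}$. For other $x$, let $A_x$ be the empty event. A perfect node with no hidden neighbor cannot be flagged, and any hidden neighbor of a perfect node $x$ lies in $Q_x$. Hence $A_x$ can occur only for imperfect $x$, and $Z\le2\delta L\le\theta L/2$.

Now condition only on $V$, and suppose that at least $\phi L/4$ nodes are flagged. Since $\sum_xF(Q_x)\le k$, the Poisson means $LF(Q_x)/2$ average at most $2k/\phi$ over the flagged nodes. Jensen's inequality gives $\mathsf E(Z\mid V)\ge\theta L$. By (2) with $\lambda=1/2$,
$$\mathsf P(Z\le\theta L/2\mid V)\le e^{-(1-\log2)\theta L/(2k)}\le e^{-\theta L/(8k)}.$$
Comparing the two conditionings proves (12).

To finish, use (11) for $k\ge k_0$ and (12) for the finitely many smaller $k$. Conditioning on $|X|=L$ costs a factor of at most $e\sqrt L$. For any $A,b>0$ there is $C$ such that
$$AL\le(k+1)^{bL/k}\qquad\text{for all }k\ge1,\ L\ge Ck.\tag{13}$$
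Indeed, both $k$ and $AL/k$ are at most $(k+1)^{bL/(2k)}$ once $L/k$ is large. This absorbs all the prefactors and proves the first assertion. The second follows from Lemma 1 with $\varepsilon=1/8$. ∎

### F. Proof of Theorem 2

(a) Take $F$ uniform on $\bigcup_{i=1}^m[3i,3i+1]$. With probability $\omega$, each interval contains $k+1$ observations, and then $J=0$. Stirling's bounds give
$$\omega\ge\sqrt L\,\big(e\sqrt{k+1}\big)^{-m}\ge(k+1)^{-2L/k}.\tag{14}$$

(b) Suppose the graph is a union of $m$ complete graphs. By exchangeability, $\mathbf Y_1,\dots,\mathbf Y_m$ lie in different components with conditional probability $(k+1)^m/\binom Lm$.

In that case, assigning each remaining observation to the nearest of these $m$ points puts exactly $k$ observations in each cell. Given the $m$ points, the cell counts are multinomial. By the arithmetic–geometric mean inequality, equal counts have probability at most $(mk)!\,(k!)^{-m}m^{-mk}$. Rearranging gives the bound $\omega m^m/m!$.

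For $k=1$, a graph with $J=0$ is a perfect matching. On the line, a node and its neighbors form a block of consecutive points. If $J=0$, the leftmost point and its $k$ neighbors therefore form a complete component. Remove this component and repeat. ∎

### G. Proof of Theorem 3

Let $a=2\sqrt{k\log k}$ and $m=\lfloor(L-1)/(k+a)\rfloor$. Take $F$ uniform on $m$ unit circles whose centers are at least 5 apart.

The number $n$ of other observations on the circle of $\mathbf Y_1$ is binomial. For large $k$ we have $m\ge\sqrt k/2$, so the mean of $n$ lies in $[k+a,k+2a]$. Chernoff's bound gives $\mathsf P(n<k)\le1/k$. This event contributes at most 1 to the expected number of one-way edges leaving $\mathbf Y_1$. If $n=k$, there are no such edges.

Condition on $n>k$. Then all edges from this circle stay within it. For another observation $y$ on the circle, the balls $B(\mathbf Y_1,y)$ and $B(y,\mathbf Y_1)$ cover the same fraction $s$ of the circle, and $s$ is uniform on $[0,1]$.

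Given $s$, each of the two ranks exceeds $k$ with probability $\Psi(s)$, where $\Psi$ is the distribution function of $\beta\sim\mathrm{Beta}(k,n-k)$. The expected number of one-way edges leaving $\mathbf Y_1$ is therefore at most
$$n\int_0^1\min\{\Psi(s),1-\Psi(s)\}\,ds\le n\,\mathsf E|\beta-\mathsf E\beta|\le n\sqrt{\frac{k(n-k)}{n^2(n+1)}}\le\sqrt{n-k}.$$
Thus
$$k-p_{k,L}\le1+(\mathsf E|n-k|)^{1/2}\le C(k\log k)^{1/4}.$$

Conversely, for each $\varepsilon\in(0,1/4)$, Theorem 1 gives $k-p_{k,L}\ge\frac c2k^{1/4-\varepsilon}$ for all large $k$ and all $L\ge k^{3/2}$, uniformly in $(F,\rho)$. ∎

### H. Proof of Theorem 4

Suppose a window has $t$ observations from $F_0$ and $L-t$ from $F_1$. Up to order, it is an i.i.d. sample from $(t/L)F_0+(1-t/L)F_1$, conditioned on drawing the first component exactly $t$ times. Since $t$ is a mode of this binomial count, the conditioning event has probability at least $1/(L+1)$. Theorem 1, (13) and a union bound give the first assertion.

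If $k=o(L)$, then $(L/k)\log(k+1)/\log L\to\infty$, as one sees by treating $k\ge\sqrt L$ and $k<\sqrt L$ separately. This gives the second assertion.

For the last, use the distribution in Theorem 2(a). By (14), $\omega\ge e^{-m}L^{-(m-1)/2}$. Disjoint windows are independent, so the expected time of the first degenerate window is at most $L/\omega\le e^mL^{(m+1)/2}$. ∎
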